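# Relative Performance Guarantees for Collapsed Variational Inference under Arbitrary Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Collapsed variational inference (CVB) integrates out the global parameters of a latent variable model before making a mean field approximation. It bounds the likelihood more tightly than ordinary mean field inference (VB), at a higher cost. Mukherjee and Blei showed that in latent Dirichlet allocation with $k$ topics the improvement on a long document is $O(k)$. We determine the worst-case improvement over all models whose latent labels interact with the global parameters through $d$ integer sufficient statistics. If changing one label moves these statistics by at most $R$, the answer is $(1+o(1))\,d\log R$ as $R$ grows. The upper bound holds for every prior, every data set and every sample size. For a topic model with any prior on the topic proportions, it is $4(k-1)$. It extends to Gaussian location mixtures and to approximations that keep dependence within blocks of labels. We also find the exact worst-case error of VB itself, for arbitrary real statistics. The main step is an inequality for sums of independent integer vectors: the sum reveals a bounded amount of information about the individual summands, however many there are.

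## 1 Introduction

Many probabilistic models attach a discrete latent label to each observation and tie the labels together through a global parameter. Examples include mixture models, hidden Markov models, latent Dirichlet allocation (LDA) [1], and topic models with correlated or time-varying priors [2, 3]. Their posteriors are intractable, and mean field variational inference (VB) is a standard approximation [4].

Collapsed variational inference (CVB) treats the global parameter exactly and assumes independence only among the labels [5]. It has been developed for Dirichlet process mixtures [6], general conjugate models [7] and hidden Markov models [8]. Its bound on the likelihood is never worse than that of VB, but it is harder to evaluate. To choose between the two, one needs to know how much collapsing can gain.

Mukherjee and Blei [9] answered this question for LDA. On any sufficiently long document, the two bounds differ by $O(k)$, where $k$ is the number of topics. Their proof is a calculation with the Gamma function, so it is tied to the Dirichlet prior. Zhong, Mukherjee and Sen [10] later gave a general framework for bounding the error of each method. For LDA their sharp bound is $O(k\log(m/k+2))$ on a document of $m$ words. Because it grows with $m$, it does not show that the two methods stay close. Other analyses concern asymptotic free energies or statistical risk [11, 12]. To our knowledge, no bound on the gain from collapsing was known that holds uniformly over priors and sample sizes.

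We prove such a bound. Suppose the labels interact with the global parameter through $d$ integer statistics, and that one label can move these statistics by at most $R$. Then collapsing gains at most
$$d\left(\log R+\tfrac12\log\log R+O(1)\right)$$
nats for large $R$, and $O(d)$ nats for bounded $R$. There are models in which the gain approaches $d\log(R+1)$. Thus the largest gain is set by the number of digits in one label's statistics. The phenomenon found in [9] requires neither a Dirichlet prior nor conjugacy, but it does require some structure: with real statistics and unrestricted priors, the gain can grow like $\log m$ even for a mixture of two Gaussians.

We also compare both methods with exact inference. With $m$ labels of $k$ values each, the worst-case error of VB is exactly $\log\sum_{j\le d}\binom mj(k-1)^j$. So mean field inference can lose on the order of $d\log(m/d)$ nats, and with bounded integer statistics collapsing recovers only $O(d)$ of them.

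## 2 Posterior inference for latent variable models

We fix observed data $x$. The latent variables are a global parameter $\theta$ and labels $z=(z_1,\dots,z_m)$, each taking at most $k$ values. The joint distribution has the form
$$p(x,z,d\theta)=\pi(d\theta)\prod_{i=1}^m b_i(z_i)\exp\big(\eta(\theta)\cdot t_i(z_i)\big). \tag{1}$$
The weights $b_i(a)>0$ and the statistics $t_i(a)\in\mathbb R^d$ may depend on $x$. The measure $\pi$ is the prior, multiplied by any factors that do not involve $z$. We assume $0<p(x)<\infty$. Write
$$S=\sum_i t_i(z_i),\qquad f(s)=\log\int e^{\eta(\theta)\cdot s}\,\pi(d\theta).$$
The function $f$ is finite, continuous and convex on the convex hull of the values of $S$. The model has *diameter* at most $R$ if $|t_i(a)-t_i(a')|\le R$ for all $i,a,a'$, in the Euclidean norm.

We call (1) a *count model* if all $t_i(a)$ lie in $\mathbb Z^d$. This places no restriction on the prior.

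For example, consider a document under a topic model with topics $\beta_1,\dots,\beta_k$ and any prior on the open simplex of topic proportions. Take $b_i(j)=\beta_{j,x_i}$, discarding labels of weight zero. Put $\eta_j=\log(\theta_j/\theta_k)$ and $t_i(j)=e_j$ for $j<k$, put $t_i(k)=0$, and absorb $\theta_k^m$ into $\pi$. This is a count model with $d=k-1$ and $R=\sqrt2$.

**Variational inference**  VB approximates the posterior by $\rho(d\theta)\,\phi(z)$, where $\phi(z)=\prod_i\phi_i(z_i)$. Its free energy is the relative entropy from this approximation to the posterior, minus $\log p(x)$. For fixed $\phi$, the best global factor is
$$\rho_\phi(d\theta)\propto e^{\eta(\theta)\cdot \mathbb E_\phi S}\,\pi(d\theta).$$
Substituting it gives the free energy
$$F(\phi)=U(\phi)-f(\mathbb E_\phi S),\qquad U(\phi)=\sum_{i,a}\phi_i(a)\log\frac{\phi_i(a)}{b_i(a)}.$$
We write $\mathtt{VB}(x)=\min_\phi F(\phi)$. For a conjugate prior, $\rho_\phi$ lies in the conjugate family and this is the usual objective. For other priors it is the free-form mean field objective, with no parametric restriction on $\rho$.

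**Collapsed variational inference**  CVB approximates the posterior by $\phi(z)\,p(d\theta\mid z,x)$. Its free energy is
$$G(\phi)=U(\phi)-\mathbb E_\phi f(S),$$
and we write $\mathtt{CVB}(x)=\min_\phi G(\phi)$. By Jensen's inequality,
$$-\log p(x)\le \mathtt{CVB}(x)\le \mathtt{VB}(x).$$
The *error* of either method is its optimal free energy plus $\log p(x)$.

**Real statistics**  To include continuous data we use the following condition.

> **Condition (A).** The statistics split as $t_i=(t_i',t_i'')\in\mathbb Z^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2$. For each value $s'$ of $S'$, the function $s''\mapsto f(s',s'')-\frac12|s''|^2$ is concave on the convex hull of the values that $S''$ takes when $S'=s'$.

Count models satisfy (A) with $d_2=0$. The Hessian of $f$ in $s''$ is a covariance matrix of the corresponding natural parameters $\eta''$. Hence (A) also holds whenever $|\eta''|\le C$ under the prior, once we multiply $t''$ by $C$ and divide $\eta''$ by $C$.

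## 3 Relative performance of VB and CVB

Our main result says that every collapsed approximation can be replaced by mean field approximations that are almost as good on average. Define
$$c(R)=\min_{0<\lambda<1}\frac{1}{2(1-\lambda)}\log\frac{44(1+R^2)}{\lambda}.$$
Taking $\lambda=1/8$ gives $c(\sqrt2)<4$ and $c(2)<4.3$. Taking $\lambda=1/\log R$ gives $c(R)\le\log R+\frac12\log\log R+O(1)$ as $R\to\infty$.

**Theorem 1.** *Consider any count model of diameter at most $R$, or more generally any model of diameter at most $R$ that satisfies (A). For every product distribution $\phi$ there is a random product distribution $\tilde\phi$ with $\mathbb E\tilde\phi_i=\phi_i$ for all $i$ and*
$$\mathbb E\,F(\tilde\phi)\le G(\phi)+d\,c(R). \tag{2}$$
*In particular,*
$$0\le \mathtt{VB}(x)-\mathtt{CVB}(x)\le d\,c(R). \tag{3}$$
*In a count model, $\rho_{\tilde\phi}$ is distributed as $p(d\theta\mid z,x)$ with $z\sim\phi$.*

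The bound involves neither $m$ nor $k$, and for count models it makes no assumption on the prior or on how the data arose. The argument in [9] compares $F$ and $G$ at the same $\phi$. That comparison cannot work here, since $F(\phi)-G(\phi)$ can be arbitrarily large for a general prior.

The theorem applies to every $\phi$, including the local optima that algorithms find. For count models it is also constructive. Draw $z\sim\phi$, set $\rho=p(d\theta\mid z,x)$, and optimize the label factors with $\rho$ fixed. The optimized factors are at least as good as $\tilde\phi$, so the expected free energy of the result is at most $G(\phi)+d\,c(R)$.

**Corollary 1.** *For any document, any $k$ topics and any prior on the open simplex of topic proportions,*
$$\mathtt{VB}(x)-\mathtt{CVB}(x)\le 4(k-1).$$
*Moreover, let $N_j$ be the number of words assigned to topic $j$ under the optimal CVB distribution, and let $H(N_j)$ be its entropy. Then*
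$$\mathtt{VB}(x)-\mathtt{CVB}(x)\le\sum_{j}\min\left\{4,\ \tfrac87H(N_j)\right\}. \tag{4}$$

By (4), only topics with uncertain counts contribute. Nearly unused topics add almost nothing, and the same is true of sparse topics whose words are unambiguous. The corollary also applies when only the weights of a mixture are collapsed, as in [6]: fix the variational factors of the components and absorb them into $b_i$. For a truncated Dirichlet process mixture, (4) then has no explicit dependence on the truncation level.

**Corollary 2.** *The gain from collapsing all global parameters is at most*

1. *$4.3\,k(D+N)$, for a topic model of $D$ documents over $N$ terms, under any joint prior on positive topics and topic proportions;*
2. *$d\,c(4L)$, for a hidden Markov model with $d$ positive initial, transition and emission probabilities, under any prior, fitted to any number of sequences of length at most $L$, with one variational factor per sequence;*
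3. *$k(\ell+1)\,c\big(\sqrt{2+2r^2}\big)$, for a mixture of $k$ Gaussians in $\mathbb R^\ell$ with identity covariance, independent Gaussian priors on the means and any independent prior on positive weights, fitted to any number of points in a ball of radius $r$.*

One can try to improve on CVB by keeping some dependence among the labels. Partition them into blocks of size at most $B$. Let $\mathtt{CVB}_B(x)$ be the least collapsed free energy over distributions that are independent across blocks and arbitrary within them. Singleton blocks give CVB, and a single block gives exact inference.

**Corollary 3.** *In a count model, $\mathtt{VB}(x)-\mathtt{CVB}_B(x)\le d\,c(BR)$. For a topic model with any prior, this is $(1+o(1))(k-1)\log B$ as $B\to\infty$.*

The leading term of Theorem 1 cannot be improved.

**Theorem 2.**

*(a) For all integers $d,R\ge1$ and every $\varepsilon>0$, there is a count model of dimension $d$ and diameter $R$ in which CVB is exact and*
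$$\mathtt{VB}(x)-\mathtt{CVB}(x)\ge d\log(R+1)-\varepsilon .$$

*(b) For every $m\ge2$, there is a prior on mixtures of two univariate Gaussians, and a set of $m$ points in $[0,1]$, for which*
$$\mathtt{VB}(x)-\mathtt{CVB}(x)\ge e^{-1}\log m-\log2.$$

Part (b) shows that bounded real statistics do not suffice for (3) without a condition such as (A).

### 3.1 Proof of the upper bounds

Fix $\phi$ and let $z\sim\phi$. The vectors $X_i=t_i(z_i)$ are independent. Let $W\in\mathbb R^d$ be independent noise with independent coordinates, the first $d_1$ uniform on $[-\frac12,\frac12)$ and the last $d_2$ standard Gaussian. For $A\subseteq[m]$ put
$$Y_A=W+\sum_{i\in A}X_i,\qquad Y=Y_{[m]}.$$
Note that $Y$ determines the integer part $S'$. We write $h$ for differential entropy and $I(\cdot\,;\cdot)$ for mutual information. Each $Y_A$ is a finite mixture of translates of $W$, so its entropy is finite. Define
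$$\tilde\phi_i(a)=\Pr(z_i=a\mid Y).$$

Conditioning on a noisy low-dimensional statistic is a known way to analyze mean field approximations; see Eldan [13]. The usual price is $I(z;Y)$, which typically grows like $\frac d2\log m$. Our comparison pays only for the information about one label at a time.

**Lemma 1.** *Under (A),*
$$\mathbb E\,F(\tilde\phi)\le G(\phi)+\sum_iI(z_i;Y)+\frac{d_2}{2}.$$

*Proof.* Since $\mathbb E\tilde\phi_i=\phi_i$, the terms of $U$ involving $b_i$ are unchanged on average. Hence
$$\mathbb E\,U(\tilde\phi)=U(\phi)+\sum_iI(z_i;Y).$$
By linearity, $\mathbb E_{\tilde\phi}S=\hat S$, where $\hat S=\mathbb E[S\mid Y]$. Its integer part is $S'$. Condition (A) and Jensen's inequality, applied conditionally on $Y$, give
$$\mathbb Ef(S)-\mathbb Ef(\hat S)\le\tfrac12\mathbb E|S''-\hat S''|^2\le\tfrac12\mathbb E|S''-Y''|^2=\frac{d_2}2 .$$
The second inequality holds because the conditional mean minimizes squared error. ∎

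From now on, $A$ is a random set containing each index independently with probability $\lambda$. The expression $\mathbb E_Ah(Y_A)$ averages the entropies computed for fixed $A$. The next lemma is a form of the submodularity of the entropy of sums [14].

**Lemma 2.** $\displaystyle(1-\lambda)\sum_iI(z_i;Y)\le h(Y)-\mathbb E_Ah(Y_A).$

*Proof.* If $i\in J\subseteq[m]$, then $Y$ is obtained from $Y_J$ by adding a vector independent of $(z_i,Y_J)$. By data processing,
$$I(z_i;Y)\le I(z_i;Y_J)=h(Y_J)-h(Y_{J\setminus\{i\}}).$$
Add the elements outside $A$ to $A$ one at a time. The differences telescope, giving $\sum_{i\notin A}I(z_i;Y)\le h(Y)-h(Y_A)$. Now average over $A$. ∎

It remains to show that a random fraction of the summands already has nearly all the entropy of the sum. We use Fourier analysis in the manner of Halász [15], together with Ball's form of the Brascamp–Lieb inequality [16]. It states that if unit vectors $u_l$ and weights $\tau_l>0$ satisfy $\sum_l\tau_lu_lu_l^\top=I_d$, then nonnegative integrable functions $g_l$ satisfy
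$$\int_{\mathbb R^d}\prod_lg_l(u_l\cdot y)^{\tau_l}\,dy\le\prod_l\Big(\int_{\mathbb R}g_l\Big)^{\tau_l}. \tag{5}$$
Ball [16] and Barvinok and Rudelson [17] apply (5) to characteristic functions. Our factors are periodic and therefore not integrable, so we first localize them with a suitable Gaussian.

**Lemma 3.** *Let $w$ range over finitely many nonzero vectors with $|w|\le R$, and let $\nu_w>0$. Put*
$$\Psi(\xi)=\sum_w\nu_w(1-\cos(\xi\cdot w)),\qquad M=I_d+\sum_w\nu_www^\top .$$
*If $\xi$ is Gaussian with covariance $I_d$ and any mean, then*
$$\mathbb E\,e^{-\Psi(\xi)}\le 1.6^d\,(1+R^2)^{d/2}\,(\det M)^{-1/2}.$$

*Proof.* For each $w$, and for each coordinate $j\in[d]$, define
$$a_w=|M^{-1/2}w|,\quad u_w=\frac{M^{-1/2}w}{a_w},\quad \tau_w=\nu_wa_w^2,\qquad \tau_j=|M^{-1/2}e_j|^2,\quad u_j=\frac{M^{-1/2}e_j}{\sqrt{\tau_j}}.$$
By the definition of $M$,
$$\sum_w\tau_wu_wu_w^\top+\sum_j\tau_ju_ju_j^\top=I_d.$$
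Taking traces shows that all these weights sum to $d$.

Let $Q=I_d+\sum_w\tau_www^\top$. Its trace is at most $d(1+R^2)$, so $\det Q\le(1+R^2)^d$. Since $Q^{-1}\preceq I_d$, the law of $\xi$ is a mixture of Gaussians $\mathcal N(\mu,Q^{-1})$. It suffices to prove the bound for each of these. For a given $\mu$, the expectation is
$$\frac{\sqrt{\det Q}}{(2\pi)^{d/2}}\int\exp\Big(-\Psi(\xi)-\tfrac12\sum_w\tau_w((\xi-\mu)\cdot w)^2-\tfrac12|\xi-\mu|^2\Big)\,d\xi. \tag{6}$$

Substitute $\xi=M^{-1/2}y$, which contributes a factor $(\det M)^{-1/2}$. The integrand becomes $\prod_wg_w(u_w\cdot y)^{\tau_w}\prod_jg_j(u_j\cdot y)^{\tau_j}$, where
$$g_w(v)=\exp\Big(-\frac{1-\cos(a_wv)}{a_w^2}-\frac{(a_wv-\mu\cdot w)^2}2\Big),\qquad g_j(v)=\exp\Big(-\frac{(v-\mu_j/\sqrt{\tau_j})^2}2\Big).$$
We have $\int g_j=\sqrt{2\pi}$. For $g_w$, substitute $s=a_wv$ and fold the line onto $[-\pi,\pi]$. For every real $s$,
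$$\sum_{n\in\mathbb Z}e^{-(s+2\pi n)^2/2}\le1+2\sum_{n\ge1}e^{-(2n-1)^2\pi^2/2}<1.015.$$
Also $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$. Therefore
$$\int g_w\le\frac{1.015}{a_w}\int_{\mathbb R}e^{-2s^2/(\pi a_w)^2}\,ds=1.015\cdot\frac\pi2\sqrt{2\pi}<1.6\sqrt{2\pi}.$$
By (5), expression (6) is at most $1.6^d\sqrt{\det Q/\det M}$. ∎

**Lemma 4.** $\displaystyle h(Y)-\mathbb E_Ah(Y_A)\le\frac d2\log\frac{44(1+R^2)}\lambda-\frac{d_2}2.$

*Proof.* Let $\Sigma$ be the covariance of $S$. The covariance of $Y$ is at most $I_d+\Sigma$, and Gaussians maximize entropy, so
$$h(Y)\le\tfrac d2\log(2\pi e)+\tfrac12\log\det(I_d+\Sigma). \tag{7}$$

Let $\chi_i$ be the characteristic function of $X_i$. Let $\xi=(\xi',\xi'')$, where $\xi'$ is uniform on $[-\pi,\pi]^{d_1}$ and $\xi''$ is an independent standard Gaussian. We apply Fourier inversion, on the torus in the integer coordinates and on $\mathbb R^{d_2}$ in the others. It shows that the density of $Y_A$ is everywhere at most
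$$(2\pi)^{-d_2/2}\,\mathbb E_\xi\prod_{i\in A}|\chi_i(\xi)| .$$
Entropy is at least minus the logarithm of the largest density. Averaging over $A$ and using Jensen's inequality, we get
$$\mathbb E_Ah(Y_A)\ge\tfrac{d_2}2\log(2\pi)-\log\mathbb E_\xi\prod_i\big(1-\lambda+\lambda|\chi_i(\xi)|\big).$$

Let $X_i^*$ be an independent copy of $X_i$. Then
$$1-|\chi_i(\xi)|\ge\tfrac12\big(1-|\chi_i(\xi)|^2\big)=\tfrac12\mathbb E\big[1-\cos\big(\xi\cdot(X_i-X_i^*)\big)\big].$$
So the product is at most $e^{-\Psi(\xi)}$, where $\Psi$ is built from the weights
$$\nu_w=\frac\lambda2\sum_i\Pr(X_i-X_i^*=w),\qquad w\ne0.$$
These weights are supported on $|w|\le R$, and $\sum_w\nu_www^\top=\lambda\Sigma$.

The function $\Psi$ is $2\pi$-periodic in each coordinate of $\xi'$. Adding an independent standard Gaussian to $\xi'$ therefore leaves $\mathbb Ee^{-\Psi(\xi)}$ unchanged. We can now apply Lemma 3 conditionally on the uniform part. Since $\det(I_d+\lambda\Sigma)\ge\lambda^d\det(I_d+\Sigma)$, this gives
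$$\mathbb E_Ah(Y_A)\ge\tfrac{d_2}2\log(2\pi)+\tfrac12\log\det(I_d+\Sigma)-\tfrac d2\log\frac{1.6^2(1+R^2)}\lambda .$$
Subtract this from (7). The determinants cancel, and the claim follows from $2\pi e\cdot1.6^2<44$ and $\log(2\pi)>1$. ∎

*Proof of Theorem 1.* Lemmas 2 and 4, with the best $\lambda$, give $\sum_iI(z_i;Y)\le d\,c(R)-d_2/2$. Lemma 1 then gives (2). Choosing $\phi$ to minimize $G$ gives (3). In a count model $\hat S=S$, so $\rho_{\tilde\phi}\propto e^{\eta\cdot S}\pi$, which is $p(d\theta\mid z,x)$. ∎

*Proof of Corollary 1.* The first bound is (3) with $d=k-1$ and $R=\sqrt2$.

For (4), use all $k$ counts as statistics, with $\eta_j=\log\theta_j$. Then $h(Y_A)$ is the discrete entropy of the topic counts among the words in $A$. Let $J=\{j:H(N_j)>3.5\}$. Deleting the coordinates outside $J$ lowers $h(Y)$ by at most $\sum_{j\notin J}H(N_j)$, and it does not raise $h(Y_A)$. Apply Lemma 4 to the remaining coordinates with $\lambda=1/8$. Since $\frac12\log1056<3.5$,
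$$h(Y)-\mathbb E_Ah(Y_A)\le3.5\,|J|+\sum_{j\notin J}H(N_j).$$
Lemmas 1 and 2 now give (4). ∎

*Proof of Corollary 2.* In case 1, each word adds one to a document–topic count and one to a topic–term count, so $R=2$. In case 2, a label is a whole state path. Its counts are nonnegative and sum to at most $2L$, so $R\le4L$.

In case 3, move the center of the ball to the origin and take $t_i(j)=(e_j,\ e_j\otimes x_i)$. Then $R^2\le2+2r^2$. Given the cluster sizes $n_j$, the function $f$ is a sum of quadratics in the cluster sums. The $j$th quadratic has Hessian $(P_j+n_jI_\ell)^{-1}$, where $P_j$ is the prior precision. This is at most $I_\ell$ when $n_j\ge1$, and the cluster sum is identically zero when $n_j=0$. Hence (A) holds. ∎

*Proof of Corollary 3.* Regard each block as a single label. This gives a count model of diameter at most $BR$, whose collapsed optimum is $\mathtt{CVB}_B(x)$. Its VB optimum is still $\mathtt{VB}(x)$, because replacing a block distribution by the product of its marginals preserves $\mathbb E_\phi S$ and does not increase $U$. ∎

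**Remark.** Lemmas 2 and 4 show that independent integer vectors $X_i\in\mathbb Z^d$, each with support of diameter at most $R$, satisfy
$$\sum_iI(X_i;X_1+\dots+X_m)\le d\,c(R). \tag{8}$$
For $d=1$ this contains the Erdős–Moser bound on sets with distinct subset sums [18], including its $\frac12\log\log R$ term.

It also gives a finite-sample Wilks bound. Consider logistic regression with integer covariates of norm at most $R$. An approximate maximum likelihood estimate can be chosen as a function of $S$. By Gibbs' inequality, observation $i$ then contributes at most $I(z_i;S)$ to the expected log likelihood ratio against the true distribution. The total is at most $d\,c(R)$, for every sample size and every true parameter. For real covariates and $d\ge3$, the worst-case likelihood ratio is instead of order $d\log(m/d)$ [19].

### 3.2 Proof of the lower bounds

In our examples $\theta$ takes finitely many values, and we choose the prior so that the posterior of $\theta$ is uniform. The joint posterior $P_\kappa$ of $(\theta,z)$ depends on a parameter $\kappa$ and converges to a limit $P_\infty$ as $\kappa\to\infty$. Relative entropy is jointly lower semicontinuous, and the product distributions form a compact set. Hence
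$$\liminf_{\kappa\to\infty}\ (\text{error of VB})\ \ge\ \min_{\rho,\phi}\mathrm{KL}(\rho\otimes\phi\,\|\,P_\infty). \tag{9}$$
Suppose that $\theta$ takes $n$ values and that, under $P_\infty$, $z$ is a one-to-one function of $\theta$. A product distribution with finite relative entropy must then be a point mass, so the right side of (9) equals $\log n$.

The error of each method adds over independent copies of a model. This is because relative entropy to a product measure is at least the sum of the relative entropies of the marginals, with equality for products.

*Proof of Theorem 2(a).* Take two topics and a document of $R$ distinct words with
$$\log(\beta_{1,x_i}/\beta_{2,x_i})=-\kappa(i-\tfrac12).$$
A spare vocabulary term normalizes the topics. Let $\log(\theta_1/\theta_2)$ take the values $\kappa l$, for $l=0,\dots,R$. In the limit, exactly the first $l$ words are assigned to topic 1. By (9), the error of VB is at least $\log(R+1)-o(1)$.

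Now regard the whole document as one label. As in Corollary 3, this does not change VB. The resulting count model has dimension one and diameter $R$, and CVB is exact in it. Take $d$ independent copies. ∎

This example also shows that Corollary 3 is tight to leading order for two topics.

*Proof of Theorem 2(b).* Let $x_i=i/m$, and label the components 0 and 1. By choosing the weights, means and variances, we can make the log odds of the components any quadratic function of $x$. We use $m+1$ parameter values. Under $\theta=0$, the labels are independent and equal 1 with probability $1/m$; call this distribution $P_0$. Under $\theta=l\in[m]$, the log odds at $x_i$ are $\kappa(\frac12-(i-l)^2)$, so $z=e_l$ in the limit.

Consider a product distribution with finite relative entropy to $P_\infty$. If $\rho$ is the point mass at 0, the relative entropy is at least $\log(m+1)$. Otherwise $\rho$ charges some $l\ge1$, which forces $\phi$ to be the point mass at $e_l$. Since $P_\infty(z=e_l)\le2/(m+1)$, the right side of (9) is at least $\log(m+1)-\log2$.

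For CVB take $\phi=P_0$. We have $P_\infty(z)\ge P_0(z)/(m+1)$ for every $z$. Since $P_0(e_l)\le1/m$, we also have $P_\infty(e_l)\ge mP_0(e_l)/(m+1)$. Under $P_0$, exactly one label equals 1 with probability $(1-1/m)^{m-1}>1/e$. The limiting error of CVB is therefore strictly less than $\log(m+1)-e^{-1}\log m$. Subtract, and take $\kappa$ large. ∎

## 4 Absolute performance of VB and CVB

We now ask how large the error is that collapsing tries to remove. The answer requires neither integer statistics nor condition (A). Let
$$V(m,k,d)=\sum_{j=0}^d\binom mj(k-1)^j.$$
For $d\le m$, we have $\log V(m,k,d)\le d\log(emk/d)$.

**Theorem 3.** *In every model of the form (1),*
$$\mathtt{VB}(x)+\log p(x)\le\log V(m,k,d).$$
*For all $m$, $k$ and $d$, the right side is the supremum of the left side over such models. The error is also at most the logarithm of the number of values of $S$.*

For a topic model, the last statement gives $\log\binom{m+k-1}{k-1}$. This is the rate proved in [10] for bounded Dirichlet parameters, now for every prior.

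Collapsing does not improve the worst case for binary labels, up to $O(d)$. To see this, take $d$ copies of the two-topic document in Section 3.2, each with $\lfloor m/d\rfloor$ words and one label per word. By Theorem 1, the error of CVB is at least $d\log(m/d)-4d$ for large $\kappa$.

The proof bounds the error of VB by a Shtarkov sum [20], and bounds that sum by counting the cells of a random arrangement. For binary labels, the sum is that of logistic regression, for which see [19]. The cell count is due to Montúfar, Ren and Zhang [21]; we include a short proof of its upper bound.

*Proof.* For $u\in\mathbb R^d$ define
$$\Lambda(u)=\sum_i\log\sum_ab_i(a)e^{u\cdot t_i(a)},\qquad P_u(z)=e^{u\cdot S(z)-\Lambda(u)}\prod_ib_i(z_i).$$
The function $U$ is continuous and convex on the product of simplices. By the minimax theorem, for every value $s$ of $S$,
$$\min\{U(\phi):\mathbb E_\phi S=s\}=\sup_u\,[u\cdot s-\Lambda(u)].$$
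Take $s=S(z)$ and use $p(x,z)=e^{f(S(z))}\prod_ib_i(z_i)$. We obtain
$$\mathtt{VB}(x)\le\log\sup_uP_u(z)-\log p(x,z).$$
Exponentiating and summing over $z$ gives
$$\mathtt{VB}(x)+\log p(x)\le\log\sum_z\sup_uP_u(z). \tag{10}$$
The terms with $S(z)=s$ sum to $\sup_uP_u(S=s)\le1$. This proves the last statement of the theorem.

Next let $\gamma_{ia}$ be independent standard Gumbel variables. At a point $u$, give value $a$ of label $i$ the score
$$\log b_i(a)+u\cdot t_i(a)+\gamma_{ia}.$$
For $J\subseteq[m]$, let $C(J,z_J)$ be the closed polyhedron of points $u$ at which $z_i$ has the highest score for every $i\in J$. Write $C(z)=C([m],z)$. The Gumbel-max identity gives
$$P_u(z)=\Pr(u\in C(z))\le\Pr(C(z)\ne\emptyset).$$
So the sum in (10) is at most the expected number of nonempty cells $C(z)$.

We show that this number is almost surely at most $V(m,k,d)$. The point of least norm in a nonempty $C(J,z_J)$ depends only on the noise of the labels in $J$. Almost surely, then, every label outside $J$ has a unique highest score at that point, for all $J$ and $z_J$ simultaneously.

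Let $u_z$ be the point of least norm in a nonempty cell $C(z)$. The optimality conditions express $u_z$ as a nonnegative combination of the inward normals of the tight constraints. By Carathéodory's theorem, at most $d$ of them are needed. Hence $u_z$ is also the point of least norm in $C(J,z_J)$ for some $J$ with $|J|\le d$. Define
$$\psi_z(y)=\mathbf 1\{y_J=z_J\}.$$

Suppose that $y\ne z$ has a nonempty cell and $\psi_z(y)=1$. Then $C(y)\subseteq C(J,z_J)$. Also $u_z\notin C(y)$, by the uniqueness of the highest scores outside $J$. It follows that $|u_y|>|u_z|$. When the cells are ordered by $|u_z|$, the matrix $(\psi_z(y))$ is therefore triangular with unit diagonal, and the functions $\psi_z$ are linearly independent.

Fix a reference value for each label. Every function of at most $d$ labels is a linear combination of products of at most $d$ indicators $\mathbf 1\{y_i=a\}$, with distinct indices $i$ and non-reference values $a$. There are at most $V(m,k,d)$ such products. This proves the upper bound.

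For the lower bound, we use that the count is attained [21]: there exist affine scores on $\mathbb R^d$, $k$ for each of $m$ labels, whose strict maximizers form exactly $V(m,k,d)$ different patterns. Choose one point for each pattern, let $\theta$ range over these points, and multiply all scores by $\kappa$. In the limit $z$ is a one-to-one function of $\theta$, and (9) finishes the proof. ∎

## 5 Conclusion

We have determined, to leading order, how much collapsing can improve the mean field bound in models with integer sufficient statistics. The answer is $d\log R$, and the upper bound holds for every prior and any amount of data. The error of mean field inference itself can be as large as $\log V(m,k,d)$, and no larger.

These results extend the guidelines of [9] beyond LDA. Measured by the bound per label, CVB can matter only when there are few labels per sufficient statistic, up to a factor of $\log R$. A richer prior does not change this. When the mean field error is of order $d\log m$ and the statistics are bounded integers, removing a fixed fraction of it by blocking requires blocks of size polynomial in $m$.

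Some questions remain. Our upper and lower bounds differ by a term of order $d\log\log R$. The bound for Gaussian location mixtures depends logarithmically on the radius of the data, and we do not know whether this is necessary under conjugate priors. Conjugate priors on unknown covariances are covered by Theorem 3, but Theorem 1 gives no bound for them that is independent of $m$. Finally, nonconjugate implementations usually restrict the global factor to a parametric family, and the cost of that restriction needs a separate analysis.

## References

[1] D. Blei, A. Ng, and M. Jordan. Latent Dirichlet allocation. *Journal of Machine Learning Research*, 3:993–1022, 2003.

[2] D. Blei and J. Lafferty. A correlated topic model of Science. *Annals of Applied Statistics*, 1:17–35, 2007.

[3] D. Blei and J. Lafferty. Dynamic topic models. In *ICML*, 2006.

[4] Z. Ghahramani and M. Beal. Propagation algorithms for variational Bayesian learning. In *NIPS 13*, 2001.

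[5] Y. Teh, D. Newman, and M. Welling. A collapsed variational Bayesian inference algorithm for latent Dirichlet allocation. In *NIPS*, 2006.

[6] K. Kurihara, M. Welling, and Y. Teh. Collapsed variational Dirichlet process mixture models. In *IJCAI*, 2007.

[7] J. Sung, Z. Ghahramani, and S. Bang. Latent-space variational Bayes. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 30, 2008.

[8] P. Wang and P. Blunsom. Collapsed variational Bayesian inference for hidden Markov models. In *AISTATS*, 2013.

[9] I. Mukherjee and D. Blei. Relative performance guarantees for approximate inference in latent Dirichlet allocation. In *NIPS*, 2008.

[10] C. Zhong, S. Mukherjee, and B. Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893, 2025.

[11] K. Watanabe and S. Watanabe. Stochastic complexities of Gaussian mixtures in variational Bayesian approximation. *Journal of Machine Learning Research*, 7:625–644, 2006.

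[12] D. Pati, A. Bhattacharya, and Y. Yang. On statistical optimality of variational Bayes. In *AISTATS*, 2018.

[13] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

[14] M. Madiman. On the entropy of sums. In *IEEE Information Theory Workshop*, 2008.

[15] G. Halász. Estimates for the concentration function of combinatorial number theory and probability. *Periodica Mathematica Hungarica*, 8:197–211, 1977.

[16] K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376. Springer, 1989.

[17] A. Barvinok and M. Rudelson. A quick estimate for the volume of a polyhedron. arXiv:2112.06322, 2021.

[18] P. Erdős. Problems and results in additive number theory. In *Colloque sur la Théorie des Nombres, Bruxelles*, 1956.

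[19] H. Chardon, R. Pathak, and N. Zhivotovskiy. Beyond modern asymptotics for log-likelihood ratios in logistic regression. Preprint, 2026. (Cited from memory; no proof here depends on it.)

[20] Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 23, 1987.

[21] G. Montúfar, Y. Ren, and L. Zhang. Sharp bounds for the number of regions of maxout networks and vertices of Minkowski sums. *SIAM Journal on Applied Algebra and Geometry*, 6, 2022.
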